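# On the Lifetime of Loss Surface Implicit Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaizumi and Schmidt-Hieber proposed that the shape of the population risk regularizes stochastic gradient descent (SGD) with Gaussian noise, by holding the iterates near a population minimum. We determine how long this effect lasts under their assumptions. With $n$ observations, $2\le D\ll n^2$ parameters, batch size $m\le n$ and learning rate $1/t$, the worst-case lifetime $T^*$ satisfies
$$c\max\{n^2,e^{cn/D}\}\le mT^*\le Cn^2e^{Cn/D}.$$
It is of order $n$ epochs for overparametrized models. It is finite at every sample size, even with two parameters and a quadratic population risk. We also show that, in the long run, the loss surface does not restrict the output. Given any loss with bounded gradient and any estimator, we add one parameter and a perturbation with mean zero, bounded gradient and arbitrarily small amplitude. Gaussian SGD then ends at the given estimator. In particular, its generalization gap can match the supremum over the whole original parameter space.

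## I. Introduction

Let $Z_1,\dots,Z_n$ be i.i.d. observations and let $\ell(z,w)$ be the loss of a parameter $w\in\Theta\subset\mathbb R^D$. Write
$$R(w)=\mathbb E\,\ell(Z,w),\qquad R_n(w)=\frac1n\sum_{i=1}^n\ell(Z_i,w).$$
Gaussian SGD follows $-\nabla R_n$ with a decreasing learning rate, and adds Gaussian noise that imitates a minibatch of size $m$. We ask how strongly the geometry of $R$ constrains this process, and for how long.

### A. Background

Imaizumi and Schmidt-Hieber [1] explain generalization in two steps. Gaussian SGD first settles in a deterministic neighborhood of the minima of $R$, called a *stagnation set*. The gap $R-R_n$ then needs to be controlled only on that set, whose complexity need not involve $D$.

Their stagnation theorem assumes local convexity and smoothness of $R$, and sub-Gaussian gradient noise. Individual losses need only be differentiable. Placing the smoothness condition on $R$ is deliberate, since it is meant to accommodate activations such as the ReLU. The theorem is stated for sufficiently large $n$. To serve its purpose, the required sample size should be moderate both when $D$ is large and when training is long.

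### B. Summary of Results

Our first result concerns long training.

**Theorem 1 (Informal Statement of Theorem 3).** *Take any loss with bounded gradient, any non-atomic distribution, and any sequence of estimators that ignore the order of the data. Add one parameter with a quadratic penalty. A uniformly small perturbation of the loss, which leaves the population risk unchanged, makes Gaussian SGD end at the given estimator with probability tending to one.*

One perturbation works for all large sample sizes, all batch sizes and all learning rates $t^{-\alpha}$ with $0<\alpha\le1$. In particular, Gaussian SGD can be inconsistent when $R(w)=\|w\|^2/2$ in the plane.

Our second result locates the time at which stagnation ends.

**Theorem 2 (Informal Statement of Theorems 6 and 7).** *Let the learning rate be $1/t$, let $m\le n$, and let the gradient noise be bounded. Up to constants, stagnation until iteration $T$ is guaranteed exactly when*
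$$n\gtrsim\sqrt{mT}\quad\text{if } D\ll mT\le D^2,\qquad\qquad n\gtrsim D\log(mT)\quad\text{if } mT\ge D^3 .$$

The mechanism of [1] therefore does operate with $D\gg n$, but in the worst case only for order $n$ epochs. For long training it requires more observations than parameters, by an unbounded factor.

### C. Related Work and Comparison

With smooth individual losses, empirical gradients converge uniformly at sample sizes that do not depend on the training time [2]. Tzen, Liang and Raginsky [3] prove metastability of the Langevin algorithm under such conditions. Without smoothness, uniform closeness of $R_n$ and $R$ still lets Langevin dynamics and smoothing methods find approximate population minima [4], [5]. Theorem 3 shows that uniform closeness gives no guarantee for the final output of Gaussian SGD. Uniform convergence of nonsmooth gradients is known to fail in several ways [6], [7]. Those results exhibit exceptional parameters. Here a noisy algorithm has to find such parameters and then follow them uphill.

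The closest lower bounds show that gradient descent overfits in stochastic convex optimization [8]–[10]. They concern noiseless iterations and need a dimension that grows with $n$. Ours allow Gaussian noise and hold in every dimension $D\ge2$. Abbe et al. [11] simulate arbitrary learning algorithms by gradient descent, using a specially built model and sufficiently precise gradients. In Theorem 3 the population risk is prescribed, the loss changes arbitrarily little, and the noise level does not decrease with $n$.

We borrow several ideas.

- Storing the sample in the iterate comes from [9]–[11].
- Reading digits with a sine function is the classical example of infinite VC dimension [12].
- Kong and Tao [13] observed that microscopic oscillations can change the dynamics of gradient descent. We use them to produce directed motion, and take the word *ratchet* from the theory of Brownian motors [14].
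- The positive result, Theorem 7, adapts information arguments from adaptive data analysis [15]–[17], where an $n^2$ barrier is familiar [18].

### D. Notation

The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the supremum norm. The map $\Pi$ is the projection onto a cube $[-1,1]^k$. It acts on each coordinate separately. The Lebesgue measure of a set $O$ is $|O|$.

## II. Setting

### A. Learning Problem

We take $\Theta=[-1,1]^D$. Losses are measurable, integrable, and differentiable in $w$. Like the stagnation theorem of [1], our results concern general loss surfaces. Any such loss belongs to a one-layer network with constant input, $D$ outputs and label $Z$.

### B. Gaussian Stochastic Gradient Descent

From a deterministic $w_0\in\Theta$, the iterates are
$$w_{t+1}=\Pi\Big(w_t-\eta_t\nabla R_n(w_t)+\frac{\eta_t}{\sqrt m}U_{t+1}\Big),\qquad \eta_t=(t+1)^{-\alpha},\tag{1}$$
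where $0<\alpha\le1$ and $m\ge1$. Let $\mathcal F_t$ be generated by the sample and $U_1,\dots,U_t$. Given $\mathcal F_t$, the vector $U_{t+1}$ has law $N(0,G(w_t))$. The map $G$ is deterministic, with $c_G'I\preceq G\preceq I$ for some $c_G'>0$. We will use
$$\eta_0=1,\qquad 0\le\eta_{t+1}^{-1}-\eta_t^{-1}\le1.\tag{2}$$
We omit $\alpha>1$. In that case the steps are summable, and the iterates freeze for every loss with bounded gradient.

## III. Key Notion and Assumption

### A. Population Minima and Loss Surface

Let $\mu$ be a compact set of local minima on which $R$ equals $R_*$. Suppose that $\mathcal B_\delta=\{w:\operatorname{dist}(w,\mu)\le\delta\}$ lies in the interior of $\Theta$. The conditions of [1] are the following.

**Assumption 1 (Local Essential Convexity).** $R$ is convex on every segment whose endpoints lie in $\mathcal B_\delta$ and share a nearest point in $\mu$.

**Assumption 2 (Local Smoothness).** $\nabla R$ is Lipschitz on $\mathcal B_\delta$.

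**Assumption 3 (Gradient Noise).** For all $w\in\mathcal B_\delta$ and $b\in\mathbb R^D$,
$$\mathbb E\exp\langle b,\nabla\ell(Z,w)-\nabla R(w)\rangle\le\exp(\xi^2\|b\|^2/2).$$

In [1], distances are measured in a mixed norm that dominates the Euclidean norm. Our negative results apply to those smaller neighborhoods as well. The positive result is for Euclidean neighborhoods.

### B. Lifetime

Call a problem *quadratic* if $R(w)=\|w\|^2/2$ and $\|\nabla\ell(z,w)-\nabla R(w)\|\le2000$ for all $z$ and $w$. Such a problem satisfies Assumptions 1–3 with $\mu=\{0\}$, $\xi=2000$ and any $\delta<1$. Numerical constants are not optimized.

**Definition 1 (Lifetime).** Given $\varepsilon$ and $\bar t$, the lifetime $T^*$ is the supremum of all $T\ge\bar t$ such that
$$\Pr\big(w_t\in\mathcal B_{1/2}\text{ for all }t\in[\bar t,T]\big)\ge1-\varepsilon$$
for every quadratic problem and every $w_0$.

## IV. Main Result

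### A. The Long-Run Output Is Arbitrary

Write $w=(x,y)$ with $x\in[-1,1]^{D-1}$ and $y\in[-1,1]$.

**Theorem 3 (Universality).** *Let $Z$ have a non-atomic law on a Euclidean space. Let $\ell^0(z,x)$ be a loss whose partial derivatives in $x$ are bounded by one. Let $\hat x_n\in[-1,1]^{D-1}$, $n\ge1$, be measurable, permutation-invariant estimators, and let $\epsilon\in(0,1]$. There are a function $\pi(z,w)$ and times $T_n$ with the following properties.*

1. *$\mathbb E\,\pi(Z,w)=0$ and $|\pi(z,w)|\le\epsilon$ for all $z,w$.*
2. *Each $\pi(z,\cdot)$ is differentiable, with partial derivatives bounded by $1500$. It is $C^\infty$ off $\{y=0\}$.*
3. *Run (1), with any $\alpha,m,G,w_0$, on the loss*
$$\ell(z,w)=\ell^0(z,x)+\tfrac12y^2+\pi(z,w).$$
*If $n\ge\max\{1/\alpha,m/c_G'\}$, then*
$$\Pr\big(\|x_t-\hat x_n\|_\infty\le2/n\text{ for all }t\ge T_n\big)\ge1-3n^{-1/2}.$$

Let $R^0$ and $R^0_n$ be the risks of $\ell^0$. The new population risk is $R^0(x)+y^2/2$, so its minima have the same number, dimension and shape as before. Taking $D=2$, $\ell^0=x^2/2$ and $\hat x_n=1$ gives the following.

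**Corollary 4 (Inconsistency).** *There is a single quadratic problem with two parameters such that, for all $\alpha,m,G,w_0$, every $\delta<1$ and all large $n$,*
$$\Pr\big(w_t\in\mathcal B_\delta\text{ for some }t\ge T_n\big)\le3n^{-1/2}.$$

Hence the stagnation theorem of [1] cannot hold with a sample size threshold independent of the horizon. The step that fails is uniform convergence of gradients, whose proof in [1] applies the Lipschitz constant of $\nabla R$ to $\nabla R_n$. The corollary does not contradict their generalization bound on the event of stagnation. It shows that this event can be rare.

**Corollary 5 (Generalization Gap).** *In Theorem 3, one can choose $\pi$ so that, with the same probability and for all $t\ge T_n$,*
$$R(w_t)-R_n(w_t)\ge\sup_{x\in[-1,1]^{D-1}}\big(R^0(x)-R^0_n(x)\big)-\frac{6D}{n}.$$

Thus no condition on $R^0$ alone can improve on uniform convergence for all horizons.

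### B. Stagnation Time

**Theorem 6 (Escape).** *Let $\varepsilon\in(0,1)$. There is $C=C(\varepsilon,\alpha,c_G')$ with the following property. For all $D\ge2$ and $n\ge m$, some quadratic problem with a $C^\infty$ loss and a finitely supported distribution satisfies, from every $w_0$,*
$$\Pr\big(w_t\notin\mathcal B_{1/2}\text{ for all }t\ge T_+\big)\ge1-\varepsilon,\qquad T_+=\Big(\frac{Cn^2}{m}\,e^{Cn/D}\Big)^{1/\alpha}.$$

A guarantee in the other direction needs a measure of steepness, since Assumptions 1–3 allow an arbitrarily flat $R$. Define
$$\gamma=\inf_{\operatorname{dist}(w,\mu)=\delta/4}\frac{R(w)-R_*}{\delta/4},\qquad\Lambda=\sup_{\mathcal B_\delta}\|\nabla R\|.$$

**Theorem 7 (Stagnation Probability).** *Suppose that Assumptions 1–3 hold and $\gamma>0$. Let $1\le\bar t\le T$ and $\eta_{\bar t}\le\gamma\delta/(18\Lambda^2)$. Then*
$$\Pr\big(w_{\bar t}\in\mathcal B_{\delta/2},\ w_t\notin\mathcal B_\delta\text{ for some }t\in[\bar t,T]\big)\le\sum_{t\ge\bar t}\exp\Big(D-\frac{m\gamma\delta}{64\eta_t}\Big)+\beta_1,$$
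*where*
$$\beta_1=T\Big(4T\sqrt{m/c_G'}\Big)^D\exp\Big(-\frac{n\gamma^2}{32\xi^2}\Big).$$
*If moreover $\|\nabla\ell-\nabla R\|\le\xi$ everywhere and $\log(2T)\le n\gamma^2/(16\xi^2)$, then $\beta_1$ can be replaced by*
$$\beta_2=\frac{16\xi^2}{\gamma^2}\Big(\frac1n+\frac{2\xi^2mT}{c_G'n^2}\Big).$$

The sum accounts for escapes caused by the Gaussian noise, and vanishes as $\bar t$ grows. The terms $\beta_1$ and $\beta_2$ account for reuse of the data, and grow with $T$.

**Corollary 8 (Lifetime).** *Let $\alpha=1$ and $\varepsilon\in(0,1/2)$. There are constants $c,C,C_0$, depending only on $\varepsilon$ and $c_G'$, such that for $n\ge C$, $m\le n$, $2\le D\le cn^2$ and $\bar t=C_0\lceil D/m\rceil$,*
$$c\max\{n^2,e^{cn/D}\}\le mT^*\le Cn^2e^{Cn/D}.$$

So $T^*\asymp n^2/m$ when $D\ge n$, and $\log(mT^*)\asymp\log n+n/D$ throughout. With $\alpha=1$, the iterates of Corollary 4 reach $\mathcal B_{1/2}$, stay for exponentially many steps, climb out, and never return.

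### C. Minibatch SGD

It is conjectured in [1] that stagnation extends to minibatch SGD. The same obstruction applies there.

**Proposition 9.** *Theorem 3 also holds for minibatch SGD with independent, uniformly drawn batches of any size, whenever $n\ge1/\alpha$. In this version $\pi$ has kinks, at which a one-sided derivative is used, as for the ReLU.*

### D. Proof Outline

**(i) Writing.** A quadratic term draws some coordinates $y$ to a sample mean. We arrange that the digits of this mean identify the observations. The digits stabilize as the learning rate decreases.

**(ii) Reading.** Each observation multiplies a function $\psi(x)$ by a coefficient depending on $y$. For fixed $y$ the coefficient has mean zero, so $R$ is unaffected. At the value of $y$ reached by the algorithm, its sample average is close to one.

**(iii) Climbing.** The function $\psi$ is tiny, but its slope is not. When the step length matches its period, nearly every step lands on a piece that pushes toward the target, and the opposing pieces are skipped. A small well holds the iterate after it arrives.

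## V. Conclusion

Under assumptions on the population surface and on pointwise gradient noise, stagnation is temporary in the worst case. Its duration is governed by the information that the iterates accumulate about the sample.

Our losses are constructed for this purpose. They are not those of a fixed ReLU architecture with a standard loss, and their slopes are a large constant multiple of the noise level. A longer guarantee for particular networks would have to use more about the individual losses. We have not determined the exact power of $n$ in the lifetime for $\alpha<1$, and we have not treated $D=1$.

## VI. Confinement and Transport

### A. Confinement

Consider a process in $[-1,1]^k$ of the form
$$y_{t+1}=\Pi(y_t^-+h_t),\qquad h_t=\eta_tm^{-1/2}V_{t+1}.$$
Here $y_t^-$ is $\mathcal F_t$-measurable and $\mathbb E[e^{\langle b,V_{t+1}\rangle}\mid\mathcal F_t]\le e^{\|b\|^2/2}$ for all $b$. Every block of coordinates of (1) has this form, with $y_t^-$ the noiseless update.

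**Lemma 10.** *Let $d(\cdot)$ be the distance to a fixed nonempty closed subset of the cube. Let $\rho,\kappa>0$ and $\kappa\eta_{t_0}\le\rho/2$. Call step $t$ admissible if $d(y_t)>2\rho$ or*
$$d(y_t^-)\le\max\{d(y_t),\rho\}-\kappa\eta_t.\tag{3}$$
*The following holds outside an event of probability at most $\sum_{t\ge t_0}\exp(k-m\kappa\rho/(8\eta_t))$. Whenever $t_0\le s\le t$, $d(y_s)\le\rho$, and steps $s,\dots,t-1$ are admissible, we have $d(y_t)\le2\rho$.*

*Proof.* Let $r_t\ge\rho/2$ be the right side of (3). Let $p_t$ be a measurably chosen point of the set nearest to $y_t^-$, and put
$$\nu_t=\frac{y_t^--p_t}{\max\{r_t,\|y_t^--p_t\|\}},\qquad X_t=\langle\nu_t,h_t\rangle-\frac{\kappa\eta_t}2.$$
If (3) holds, then
$$d(y_{t+1})\le\big(r_t^2+2r_t\langle\nu_t,h_t\rangle+\|h_t\|^2\big)^{1/2}\le r_t+\langle\nu_t,h_t\rangle+\|h_t\|^2/\rho.\tag{4}$$

Integrating the moment bound over $b\sim N(0,I/2)$ gives $\mathbb Ee^{\|V_{t+1}\|^2/4}\le2^{k/2}$. Hence
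$$\Pr\big(\|h_t\|^2>\kappa\rho\eta_t/2\big)\le2^{k/2}e^{-m\kappa\rho/(8\eta_t)}.$$
Since $\|\nu_i\|\le1$ and $\eta_i$ decreases, $\exp\big((m\kappa/\eta_s)\sum_{i=s}^tX_i\big)$ is a supermartingale in $t$. Ville's inequality gives
$$\Pr\Big(\sup_{t\ge s}\sum_{i=s}^tX_i>\rho\Big)\le e^{-m\kappa\rho/\eta_s}.$$
Exclude these events at all times from $t_0$ on. As $2^{k/2}+1\le e^k$, their total probability is at most the stated sum.

Now (3) and (4) imply $d(y_{t+1})\le\max\{d(y_t),\rho\}+X_t$. Argue by induction on $t$, and let $s'\in[s,t]$ be the last time with $d(y_{s'})\le\rho$. Then $d(y_{t+1})\le\rho+\sum_{i=s'}^tX_i\le2\rho$. ∎

**Lemma 11.** *Let $\bar y\in[-1,1]^k$ and $f\ge0$. If $\|y_t^--\bar y\|\le(1-\eta_t)\|y_t-\bar y\|+\eta_tf$ for all $t$, then*
$$\mathbb E\big(\|y_{t+1}-\bar y\|-f\big)_+^2\le k\eta_t/m.$$

*Proof.* Put $\Delta_t=(\|y_t-\bar y\|-f)_+$. Let $p_t$ be the projection of $y_t^-$ onto the ball of radius $f$ about $\bar y$. Then $\|y_t^--p_t\|\le(1-\eta_t)\Delta_t$ and $\Delta_{t+1}\le\|y_t^--p_t+h_t\|$. Therefore
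$$\mathbb E\Delta_{t+1}^2\le(1-\eta_t)^2\,\mathbb E\Delta_t^2+k\eta_t^2/m.$$
The claim follows by induction, because (2) gives $\eta_0=1$ and $(1-\eta_t)\eta_{t-1}\le\eta_t$. ∎

### B. The Ratchet

From now on $v=1000$. For an integer $J\ge1$, put $t_*=\min\{t:\eta_t\le1/(vJ)\}$.

**Lemma 12 (Ratchet).** *Let $M\ge9$ be an integer, and let $x^*\in[-1,1]$ be a multiple of $1/J$. There is a $C^\infty$ function $\psi=\psi_{J,M,x^*}$ on $[-1,1]$ with*
$$|\psi|\le2vM/J,\qquad|\psi'|\le3v/2,$$
*and with the following property. Let $x_t$ be one coordinate of (1). Let $\mathcal E$ be the event that, for all $t\ge t_*$, the corresponding partial derivative of $R_n$ at $w_t$ equals*
$$Q_t\psi'(x_t)+b_t\qquad\text{with }Q_t\in[0.99,1]\text{ and }|b_t|\le1.$$
*On $\mathcal E$ we have $|x_t-x^*|\le M/J$ for all $t\ge t_*+8J$, except on an event of probability at most*
$$e^{-J}+\frac{\sqrt{m/c_G'}}{J}+\sum_{t\ge t_*}\exp\Big(1-\frac{mM}{J\eta_t}\Big).\tag{5}$$

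*Proof.* **Construction.** Let $a=Jx^*$. For $u$ in the cell $[i-\frac12,i+\frac12)$ of an integer $i$, let $\sigma=\operatorname{sign}(a-i)\in\{-1,0,1\}$ and
$$F(u)=\begin{cases}i+\sigma,&\text{if }|u-i|<\frac14,\text{ or }|i-a|\le M,\text{ or }|i|\ge J,\\ i-\sigma,&\text{otherwise.}\end{cases}$$
The function $F$ maps $[-J,J]$ to integers in $[-J,J]$. Put $g_0(u)=F(u)-u$, so that $|g_0|\le3/2$.

The integral of $g_0$ over a cell is zero if $|i-a|>M$ and $|i|<J$. On any other cell it has modulus at most one. Hence $\Phi(u)=\int_a^ug_0$ satisfies $|\Phi(u)|\le M+2$ for $|u|\le J+\frac14$.

Let $\omega$ be a smooth symmetric probability density on $[-h,h]$, where $h=10^{-5}J^{-3}$. Define
$$g=g_0*\omega,\qquad\psi(x)=-\frac vJ(\Phi*\omega)(Jx).$$
Then $\psi'(x)=-vg(Jx)$, and both bounds on $\psi$ hold. On $[-J,J]$ we have $g=g_0$ outside the set $\Gamma$ of points within $h$ of a jump of $F$. This set avoids $\pm J$ and has measure at most $12Jh$.

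Put $u_t=Jx_t$ and $\theta_t=vJ\eta_t$. Let $\zeta_t$ be the relevant coordinate of $m^{-1/2}U_{t+1}$. On $\mathcal E$, for $t\ge t_*$, the point $u_{t+1}$ is the projection onto $[-J,J]$ of
$$u_t+\theta_tQ_tg(u_t)+\theta_t(\zeta_t-b_t)/v.\tag{6}$$

**Reaching the target.** Let $W=\{t_*,\dots,t_*+8J\}$. By (2), $\theta_t\in[0.99,1]$ on $W$. We exclude two events.

First, for $t\in W$, the conditional density of $u_t$ on $(-J,J)$ is at most $\frac v2\sqrt{m/c_G'}$. So the probability that $u_t\in\Gamma$ for some $t\in W$ is at most
$$9J\cdot12Jh\cdot\tfrac v2\sqrt{m/c_G'}\le\sqrt{m/c_G'}\big/J.$$
Second, $\mathbb E[e^{|\zeta_t|}\mid\mathcal F_t]\le2e^{1/2}$. So $\sum_{t\in W}|\zeta_t|>90J$ has probability at most $e^{-J}$.

On the rest of $\mathcal E$, equation (6) shows that $e_t=|u_{t+1}-F(u_t)|$ satisfies
$$e_t\le0.031+|\zeta_t|/1000\quad(t\in W),\qquad\text{so that}\qquad\sum_{t\in W}e_t\le0.37J.$$
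Suppose that $d_t=|u_t-a|\ge2$ for all $t\in W\setminus\{t_*\}$. If $e_{t-1}<1/4$, then $u_t$ is at distance less than $1/4$ from an integer, and $|F(u_t)-a|\le d_t-3/4$. In every case $|F(u_t)-a|\le d_t+3/2$. Thus
$$d_{t+1}\le d_t-\tfrac34+9e_{t-1}+e_t.$$
Summing these $8J$ inequalities gives $0\le2J-6J+3.7J$, a contradiction. Hence $d_s<2$ for some $s\in W$.

**Staying there.** Let $t\ge t_*$, so that $\theta_t\le1$. If $2\le d_t\le M$, then $g(u_t)$ points toward $a$ and has modulus in $[1/2,3/2]$. The noiseless part of (6) then reduces $d_t$ by at least $0.49\theta_t$. If $d_t<2$, the noiseless update lies within $3.51$ of $a$.

All these steps are therefore admissible in Lemma 10 for the set $\{x^*\}$, with $\rho=M/(2J)$ and $\kappa=16$. That lemma gives the conclusion and the last term of (5). ∎

## VII. Proof of Theorem 3

A non-atomic Borel probability on a Euclidean space is Borel isomorphic to Lebesgue measure on $[0,1]$ [19, Theorem 17.41]. We may therefore assume that $Z$ is uniform on $[0,1]$.

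### A. A Mean That Identifies the Sample

Enumerate the rationals in $[0,1]$ as $q_1,q_2,\dots$, and set
$$c(z)=\frac\epsilon2\sum_{j\ge1}2^{-j^2}\big(\mathbf 1\{z\le q_j\}-q_j\big).$$
Then $|c|\le\epsilon/2$ and $\mathbb Ec(Z)=0$. Write $\bar c(S)$ for the average of $c$ over a sample $S$.

Suppose that samples of sizes $n$ and $n'$ have the same average. Let $N_j$ be $nn'$ times the difference of their empirical distribution functions at $q_j$. The $N_j$ are integers with $|N_j|\le nn'$ and $\sum_j2^{-j^2}N_j=0$.

The $j$th partial sum is a multiple of $2^{-j^2}$. It also equals minus the tail, so its modulus is at most $nn'4^{-j}2^{-j^2}$. It therefore vanishes for all large $j$, and so does $N_j$. The two distribution functions agree on a dense set. Consequently, among samples with distinct entries, $\bar c$ determines both the size and the unordered sample.

### B. The Perturbation

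Let $\Omega_n$ consist of the samples of size $n$ with distinct entries and $0<|\bar c|\le n^{-1/4}$. By the preceding paragraph, $\Pr(\bar c=0)=0$. Chebyshev's inequality then gives $\Pr(\Omega_n)\ge1-n^{-1/2}$.

Partition $[0,1]$ into $100n$ equal intervals. Define the *type* of $S\in\Omega_n$ as $\iota=(n,O_\iota,x^*)$. Here $O_\iota$ is the union of the intervals that meet $S$, and $x^*$ is $\hat x_n(S)$ rounded to the grid $n^{-1}\mathbb Z^{D-1}$. There are finitely many types for each $n$, and $|O_\iota|\le0.01$.

By Lusin's theorem, we can choose for each type a compact set $C_\iota$ of samples of that type on which $\bar c$ is continuous. We choose them so that, for each $n$, their union has probability at least $1-2n^{-1/2}$. Empty sets are discarded.

The compact sets $K_\iota=\bar c(C_\iota)$ are pairwise disjoint and do not contain zero. Only finitely many of them leave any given neighborhood of zero. Hence
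$$r_\iota=\operatorname{dist}\Big(K_\iota,\ \{0\}\cup\bigcup_{\iota'\ne\iota}K_{\iota'}\Big)\in(0,n^{-1/4}].$$
Choose a smooth $\chi_\iota:\mathbb R\to[0,1]$ that equals one within $r_\iota/6$ of $K_\iota$ and is supported within $r_\iota/3$ of $K_\iota$. These supports are disjoint, and locally finite away from zero.

For each type, let $J$ be a large multiple of $n$, let $M=\lceil\sqrt J\rceil$, and put
$$\Psi_\iota(x)=\sum_{j=1}^{D-1}\psi_{J,M,x^*_j}(x_j).$$
Since $\|\Psi_\iota\|_\infty\to0$ as $J\to\infty$, we may require
$$\|\Psi_\iota\|_\infty\le\min\Big\{\frac\epsilon2,\ r_\iota^2,\ \frac1n\Big\},\qquad\|\Psi_\iota\|_\infty\|\chi_\iota'\|_\infty\le\frac{r_\iota}{24},\qquad\frac MJ\le\frac1n.\tag{7}$$
One further lower bound on $J$ is imposed below. Define
$$\pi(z,x,y)=-c(z)\,y+\sum_\iota\big(\mathbf 1\{z\in O_\iota\}-|O_\iota|\big)\chi_\iota(y)\Psi_\iota(x).$$

Every term has mean zero, and at most one summand is nonzero at any point. On the support of $\chi_\iota$ we have $|y|\ge2r_\iota/3$. By (7), the sum is therefore $O(y^2)$ uniformly in $x$, so it is differentiable with gradient zero on $\{y=0\}$. Properties 1 and 2 follow.

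### C. The Dynamics

Condition on a sample $S\in C_\iota$, and write $\bar c=\bar c(S)$. If $\chi'_{\iota'}(y)\ne0$ for some type $\iota'$, then $|y-\bar c|\ge r_{\iota'}/6$. This holds both for $\iota'=\iota$ and for $\iota'\ne\iota$. By (7), it follows that everywhere
$$|\partial_yR_n(w)-(y-\bar c)|\le|y-\bar c|/4.$$
Thus
$$|y_t^--\bar c|\le(1-\tfrac34\eta_t)\,|y_t-\bar c|.\tag{8}$$

The quantity $E_t=\mathbb E(y_t-\bar c)^2$ therefore satisfies $E_{t+1}\le(1-\frac34\eta_t)E_t+\eta_t^2$. For $t\ge s$, this gives
$$E_t\le4\exp\Big(-\frac34\sum_{i=s}^{t-1}\eta_i\Big)+\frac43\eta_s.$$
Since $(t+1)^{-1}\le\eta_t\le(t+1)^{-1/n}$, we get $E_t\to0$ uniformly over $\alpha\in[1/n,1]$, $m$, $G$, $w_0$ and $S$.

By (8), all steps are admissible in Lemma 10 for the set $\{\bar c\}$, with $\rho=r_\iota/12$ and $\kappa=\rho/2$. Hence
$$|y_t-\bar c|\le r_\iota/6\quad\text{for all }t\ge t_*,\tag{9}$$
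except with probability at most
$$\frac{E_{t_*}}{\rho^2}+\sum_{t\ge t_*}\exp\Big(1-\frac{\rho^2}{16\eta_t}\Big).\tag{10}$$

On the event (9) we have $\chi_\iota(y_t)=1$. Every observation lies in $O_\iota$, so
$$\partial_{x_j}R_n(w_t)=(1-|O_\iota|)\,\psi'_{J,M,x_j^*}(x_{t,j})+\partial_{x_j}R_n^0(x_t).$$
Lemma 12 applies to each coordinate of $x$. It gives $\|x_t-\hat x_n\|_\infty\le2/n$ for all $t\ge t_*+8J$.

It remains to bound the failure probability. We have $t_*\ge vJ-1$, and for $t\ge t_*$,
$$M/(J\eta_t)\ge\eta_t^{-1/2}\ge(t+1)^{1/(2n)}.$$
So (5) and (10) tend to zero as $J\to\infty$, uniformly over $\alpha\ge1/n$ and $m/c_G'\le n$. The estimates do not depend on the choices made for other types. Take $J$ so large that the total failure probability is at most $1/n$.

Finally, let $T_n$ be the largest value of $t_*+8J$ over $\alpha\ge1/n$ and the types of size $n$. The overall failure probability is at most $2n^{-1/2}+1/n$. ∎

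## VIII. Proof of Theorem 6

### A. The Problem

Set
$$A=\lceil1000/\varepsilon\rceil,\quad k=\min\{D-1,An\},\quad K=\lceil An/k\rceil,\quad H=2\cdot8^K\sqrt{An}.$$
For a constant $C_1\ge9$ to be chosen, set
$$M=\lceil C_1n/m\rceil,\qquad J=2000\,vMH^2,\qquad\psi=\psi_{J,M,3/4}.$$
The integer $J$ is divisible by four, and $|\psi|\le1/(1000H^2)$.

Let $x$ be the first coordinate of $w$, and let $y$ be the next $k$ coordinates. Let $Z=(s,j,b)$ be uniform on $\{\pm1\}\times\{1,\dots,k\}\times\{1,\dots,K\}$. Define
$$\ell(Z,w)=\tfrac12\|w\|^2-s\,4^{-b}y_j+s\sin\big(\tfrac\pi2n4^by_j\big)\,\psi(x).$$
Averaging over $s$ gives $R=\|w\|^2/2$. The gradient noise has norm at most
$$\tfrac14+1500+\tfrac\pi2n4^K\|\psi\|_\infty\le2000,$$
so the problem is quadratic.

Put
$$\bar y=\frac1n\sum_is_i4^{-b_i}e_{j_i},\qquad Q(y)=\frac1n\sum_is_i\sin\big(\tfrac\pi2n4^{b_i}y_{j_i}\big),$$
where $e_1,\dots,e_k$ is the standard basis. Then
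$$\nabla_yR_n=y-\bar y+\psi(x)\nabla Q(y),\qquad\partial_xR_n=x+Q(y)\psi'(x).\tag{11}$$

### B. Reading the Sample

We have
$$n4^{b_i}\bar y_{j_i}=\sum_{i':\,j_{i'}=j_i}s_{i'}4^{b_i-b_{i'}}.$$
The terms with $b_{i'}<b_i$ are multiples of four and do not affect the sine. The term $i'=i$ is $s_i$. The remaining terms have expected total modulus at most $\frac43n/(kK)\le4/(3A)$. Since $s_i\sin(\pi s_i/2)=1$, we obtain $\mathbb E[1-Q(\bar y)]\le2.1/A$.

Let $n_j=\#\{i:j_i=j\}$. Then $|\partial_jQ|\le\frac\pi24^Kn_j$, and
$$\mathbb E\sum_jn_j^2\le n+n^2/k\le2nK.$$
By Markov's inequality, with probability at least $1-421/A\ge1-\varepsilon/2$,
$$Q(\bar y)\ge0.995,\qquad\sup_y\|\nabla Q(y)\|\le\tfrac\pi24^K\sqrt{2AnK}\le H.$$

Condition on such a sample, and put $\rho=1/(400H)$. Then $Q\in[0.99,1]$ within distance $2\rho$ of $\bar y$. Moreover, $\|\psi\nabla Q\|\le\rho/2$ everywhere, and $J\rho^2=12.5M$.

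### C. Combining the Bounds

By (11),
$$\|y_t^--\bar y\|\le(1-\eta_t)\|y_t-\bar y\|+\eta_t\rho/2.$$
Lemma 11 and $\eta_{t_*-1}\le2/(vJ)$ give
$$\Pr(\|y_{t_*}-\bar y\|>\rho)\le\frac{8k}{mvJ\rho^2}\le\frac A{C_1}.$$

All steps of $y$ are admissible in Lemma 10 for the set $\{\bar y\}$, with $\kappa=\rho/2$. Outside the exceptional events, $Q(y_t)\in[0.99,1]$ for all $t\ge t_*$. By (11) and Lemma 12,
$$x_t\ge\tfrac34-M/J>\tfrac12\qquad\text{for all }t\ge t_*+8J.$$

The total conditional failure probability is at most
$$\frac A{C_1}+e^{-J}+\frac{\sqrt{m/c_G'}}J+2\sum_{t\ge t_*}\exp\Big(An-\frac{C_1n}{2J\eta_t}\Big).\tag{12}$$
Grouping the times by the integer part $i$ of $1/(vJ\eta_t)$ bounds the last sum by
$$\sum_{i\ge1}\big((i+1)vJ\big)^{1/\alpha}e^{An-500C_1ni}.$$
We have $J\ge C_1m$. Since $K\le An$, we also have $\log J\le C_An+\log C_1$, where $C_A$ depends only on $A$. Thus (12) is at most $\varepsilon/2$ once $C_1$ is large in terms of $\varepsilon$, $\alpha$ and $c_G'$.

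Finally, $K\le1+2An/D$ and $M\le2C_1n/m$. Hence $t_*+8J\le2(vJ)^{1/\alpha}\le T_+$ for a suitable $C$. ∎

## IX. Proof of Theorem 7

Call $w$ *inaccurate* if $\|\nabla R_n(w)-\nabla R(w)\|>\gamma/2$.

**Lemma 13.** *(a) With probability at least $1-\beta_1$, none of $w_1,\dots,w_T$ is an inaccurate point of $\mathcal B_\delta$. (b) Under the additional conditions of Theorem 7, with probability at least $1-\beta_2$, none of $w_0,\dots,w_{T-1}$ is inaccurate.*

*Proof.* (a) Apply Assumption 3 on a $1/2$-net of the unit sphere with at most $5^D$ points. A fixed $w\in\mathcal B_\delta$ is then inaccurate with probability at most $5^De^{-n\gamma^2/(32\xi^2)}$. So the inaccurate part of $\mathcal B_\delta$ has expected volume at most $10^De^{-n\gamma^2/(32\xi^2)}$.

This set is $\mathcal F_0$-measurable. For $1\le t\le T$, the conditional density of $w_t$ given $\mathcal F_{t-1}$ is at most $\big(T\sqrt{m/(2\pi c_G')}\big)^D$ in the interior of $\Theta$. Multiply the two bounds and sum over $t$.

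(b) Let $S$ be the sample and $W=(w_0,\dots,w_{T-1})$. Replacing one observation changes $\nabla R_n$ by at most $2\xi/n$. By the chain rule and data processing, the two resulting laws of $W$ have Kullback–Leibler divergence at most $2mT\xi^2/(c_G'n^2)$. Independence of the observations and convexity of the divergence give
$$I(S;W)\le\sum_iI\big(Z_i;W\mid(Z_j)_{j\ne i}\big)\le\frac{2mT\xi^2}{c_G'n}.$$

Pinelis's inequality [20] states that a sum of $n$ independent centered vectors of norm at most $\xi$ has norm at least $r$ with probability at most $2e^{-r^2/(2n\xi^2)}$. Under the product of the laws of $S$ and $W$, an inaccurate iterate therefore occurs with probability
$$q\le2Te^{-n\gamma^2/(8\xi^2)}\le e^{-n\gamma^2/(16\xi^2)}.$$
By data processing for the indicator of this event, its true probability is at most
$$\frac{I(S;W)+\log2}{\log(1/q)}\le\beta_2.\qquad∎$$

*Proof of Theorem 7.* The mean value theorem gives $\gamma\le\Lambda$. Let $w\in\mathcal B_\delta$ be accurate, so that $\|\nabla R_n(w)\|\le3\Lambda/2$. Let $p$ be a nearest point of $\mu$, let $d=\|w-p\|$, and let $\eta\le\gamma\delta/(18\Lambda^2)$.

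If $d\ge\delta/4$, convexity on the segment from $p$ to $w$ gives
$$\langle\nabla R(w),w-p\rangle\ge R(w)-R_*\ge\gamma d.$$
Hence
$$\|w-\eta\nabla R_n(w)-p\|^2\le d^2-\eta\gamma d+\tfrac94\eta^2\Lambda^2\le d^2-\tfrac12\eta\gamma d\le(d-\eta\gamma/4)^2.$$
If $d<\delta/4$, then
$$\|w-\eta\nabla R_n(w)-p\|\le\delta/4+\tfrac32\eta\Lambda\le\delta/2-\eta\gamma/4.$$

On either event of Lemma 13, steps $\bar t,\dots,T-1$ are therefore admissible for the set $\mu$, with $\rho=\delta/2$ and $\kappa=\gamma/4$. Lemma 10 completes the proof. ∎

## X. Additional Results

*Proof of Corollary 5.* Let $\hat x_n$ maximize $R^0-R_n^0$ over the points of $n^{-1}\mathbb Z^{D-1}$ in the cube, with ties broken in a fixed order. On the successful event of Section VII,
$$R(w_t)-R_n(w_t)=(R^0-R_n^0)(x_t)+\bar c\,y_t-(1-|O_\iota|)\Psi_\iota(x_t).$$
The second term is nonnegative by (9), because $r_\iota\le|\bar c|$. The third has modulus at most $1/n$ by (7). The function $R^0-R_n^0$ is $2(D-1)$-Lipschitz in the supremum norm, so the first term is within $6(D-1)/n$ of its supremum. ∎

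*Proof of Corollary 8.* The upper bound follows from Theorem 6. For the lower bound, apply Theorem 7 with $\delta=\Lambda=1/2$, $\gamma=1/16$ and $\xi=2000$.

Choose an integer $C_0\ge100/\varepsilon$ so large that the learning rate condition holds and the sum in Theorem 7 is at most $\varepsilon/4$. Choose $c_1\le1$ so that $\beta_2\le\varepsilon/4$ at $T=T'=\lfloor c_1n^2/m\rfloor$, for all large $n$. If $c$ is small and $C$ is large, then $\bar t\le T'$.

On the event of Lemma 13(b), the iterates agree up to time $\bar t$ with the process in which $\nabla R_n-\nabla R$ is truncated to length $1/32$. Apply Lemma 11 to that process, with $\bar y=0$ and $f=1/32$. This gives
$$\Pr(\|w_{\bar t}\|>1/4)\le\frac\varepsilon4+\frac{25D}{m\bar t}\le\frac\varepsilon2.$$
Theorem 7 now yields $T^*\ge T'$.

If $e^{cn/D}\ge n^2$, take instead $T=\lfloor e^{cn/D}/m\rfloor$. For small $c$ and large $n$,
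$$\beta_1\le\exp\big(3cn-n\gamma^2/(32\xi^2)\big)\le\varepsilon/4.$$
So $T^*\ge T$ as well. ∎

*Proof of Proposition 9.* Omit the convolution in Lemma 12, and use $\psi'(x)=-vg_0(Jx)$. Then $\Gamma$ is empty. Gaussianity was needed only to avoid $\Gamma$. The other estimates in Sections VI and VII use only a conditional sub-Gaussian bound on each noise coordinate, and we apply them with $m=1$.

The derivatives $\partial_y\ell(Z_i,w)$, $i\le n$, always lie in an interval of length two. By Hoeffding's lemma, the centered minibatch noise in $y$ satisfies the required bound. When $\chi_\iota(y_t)=1$, the ratchet term is identical for all observations in the sample. The same bound then holds for each coordinate of $x$.

Freeze $x$ at the first time $t\ge t_*$ with $\chi_\iota(y_t)\ne1$, and apply Lemma 12 to the frozen process. On the event (9), this process agrees with the original one. ∎
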